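# The Bit-Width Needed to Learn Deep Quantized Neural Nets by Coarse Gradient Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Networks with quantized activations are trained by coarse gradient descent, in which a straight-through estimator (STE) stands in for the derivative of the quantizer. We determine how the activation bit-width $b$ must grow with the depth $L$ for this method to learn with a wide, randomly initialized, quantized ReLU network. The threshold is $b=\frac32\log_2L$, up to $O(\log\log L)$ bits at polynomial width.

Above the threshold, online coarse gradient descent on the hidden layers learns non-linear classification problems of margin $\gamma$ with $O(L/\gamma^2)$ mistakes. Below it, the same algorithm stays at chance for all step sizes and training times up to a fixed power of the width. For the population iteration with inverse-polynomial noise, the failure on high-dimensional data extends to every STE in the monotone class of Long, Yin and Xin, to arbitrary polynomial step sizes, and to $\exp(L^{\Omega(1)})$ iterations. The main tool is a kernel description of the discontinuous dynamics that holds at every bit-width and needs a width only polynomial in the depth.

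## 1. Introduction

Rounding activations to a few bits makes a neural network cheap to evaluate. It also makes the loss piecewise constant in the weights. The usual remedy is to back-propagate through a surrogate of the quantizer [5]. The resulting direction is called a coarse gradient.

Long, Yin and Xin [18] proved that coarse gradient descent classifies data on orthogonal subspaces with one quantized hidden layer, under boundedness and non-degeneracy conditions on the iterates. They left deep networks for future work.

Depth raises a question that does not arise with one hidden layer. Each layer adds a rounding error, and each ReLU layer draws different inputs closer together. The error may therefore come to exceed the differences that carry the label. We ask how many bits are needed to prevent this, and whether the coarse gradient method learns as soon as it has them.

### 1.1. Related Works

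Guarantees for two-layer networks are given in [22, 18] for population gradients and in [16, 23] for finite samples. Eilers, Memmesheimer and Goedeke [14] introduced a tangent kernel for surrogate gradients in deep networks. Their theorem on training requires a Lipschitz activation, and they support the discontinuous case by experiments. Our kernel $\Theta$ is of their type.

Eamaz [13] proves that deep networks with rounded activations fit a fixed training set exactly, and finds how the fitting time depends on depth. There the trained output layer produces the fit, and only the lengths of the hidden updates enter the proof. We study test error and keep the output layer fixed, as in [18], so all learning passes through the STE. For unquantized deep ReLU networks, widths polynomial in the depth are known to suffice [2, 10].

The closest work is that of Blumenfeld, Gilboa and Soudry [6]. From signal propagation at initialization in infinitely wide networks, they predicted a trade-off between quantization and trainable depth. For their optimized quantizers with $N$ levels, they found numerically a depth of order $N^{1.82}$. Schoenholz et al. [20] had observed that dropout noise limits depth in a similar way. Neither work proves that training succeeds or fails.

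We use several known techniques:

- correlation maps [12, 20] and their decay for ReLU [15];
- Gaussian conditioning [7, 4, 21], in a finite-size form similar to [17];
- the perceptron argument [19];
- the comparison of noisy training with pure noise [1].

Decorrelation of gradients with depth was studied in [3].

### 1.2. Main Contributions

We prove that a wide quantized ReLU network with quantization step $\Delta$ has trainable depth $\Delta^{-2/3}$, up to a logarithmic factor, in the following sense.

- When $L\ll\Delta^{-2/3}$, coarse gradient descent learns. The data need a non-linear margin and few near-duplicate inputs. Nothing is assumed about the iterates.
- When $L\gg\Delta^{-2/3}\log m$, where $m$ is the width, the same algorithm has test error close to $1/2$, even on linearly separable data.
- In the second regime the population coarse gradient is exponentially small for every STE in the class of [18]. This gives a lower bound on the time of noisy training that allows large steps.

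To our knowledge this is the first proof of a depth and bit-width threshold for learning with an STE.

### 1.3. Notations

| Symbol | Meaning |
|---|---|
| $L,\ m$ | number of hidden layers and their width |
| $b,\ q,\ \Delta,\ A$ | bit-width, $q=2^b-1$, quantization step, range $A=q\Delta$ |
| $\lvert\cdot\rvert,\ \lVert\cdot\rVert$ | Euclidean or Frobenius norm, operator norm |
| $\varphi,\ \Phi$ | standard Gaussian density and distribution function |
| $Z,\ Z'$ | standard Gaussians with correlation $\rho=\cos\theta$ |
| $P_a$ | the projection $I-aa^\top$, for a unit vector $a$ |
| $c,\ C$ | positive absolute constants, which may change between occurrences |

Throughout, $L$ exceeds a sufficiently large absolute constant.

## 2. Problem Setup

### 2.1. Data Assumptions

Examples $(x,y)$ come from a distribution on $\mathbb S^{d-1}\times\{\pm1\}$ with $\mathbb Ey=0$. For independent inputs $x,x'$, the frequency of near-duplicates is
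$$\varpi(u)=\mathbb P\big(|\langle x,x'\rangle|>1-u\big).$$
The data have *margin* $\gamma>0$ if there is a function $\chi$ with $\mathbb E_{w\sim N(0,I_d)}\chi(w)^2\le1$ such that
$$y\;\mathbb E_w\big[\chi(w)\max\{\langle w,x\rangle,0\}\big]\ge\gamma\quad\text{almost surely.}$$

**Remark 1.** By universal approximation, any two classes with disjoint compact supports in an open hemisphere have a positive margin. The margin is used only in the positive result.

### 2.2. Network Architecture

The activation is the $b$-bit quantized ReLU of [18] with step $\Delta$:
$$\sigma(z)=\Delta\sum_{j=0}^{q-1}\mathbf 1\{z>j\Delta\},\qquad 1/q\le\Delta\le1 .$$
The condition $\Delta\ge1/q$ says that the range covers at least one standard deviation of the pre-activations. Put $\nu=\mathbb E\sigma(Z)^2$, so that $c\le\nu\le C$.

With $a^0=x$, the network computes
$$z^l=W^la^{l-1},\qquad h^l=\sigma(z^l)\in\mathbb R^m,\qquad a^l=h^l/|h^l|\quad(1\le l\le L),\qquad f(W;x)=\langle v,a^L\rangle .$$
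The entries of $W^1,\dots,W^L$ and $v$ start as independent $N(0,1)$ variables. The normalization gives each quantizer standard Gaussian inputs at initialization, as is done in practice [9]. The vector $v$ is not trained.

We use the hinge loss $\max\{0,L-yf\}$. Up to a factor, this is the usual hinge loss with the output layer scaled by $1/L$. The test error is $\operatorname{err}(W)=\mathbb P(yf(W;x)\le0)$.

### 2.3. Coarse Gradient Methods

As in [18], a surrogate $g$ vanishes on $(-\infty,0]$ and satisfies $0<g_-\le g'\le g_+$ on $(0,\infty)$. We set $g'(0)=0$. Multiplying $g$ by a constant only changes the step size of each layer, so we normalize it by
$$\mathbb Eg'(Z)^2=\nu .$$
The *ReLU STE* is then $g(z)=\sqrt{2\nu}\max\{z,0\}$.

The backward pass starts from $p^L=v$ and reads
$$\delta^l=\frac{g'(z^l)\odot P_{a^l}p^l}{|h^l|},\qquad p^{l-1}=(W^l)^\top\delta^l,\qquad \tilde\nabla_{W^l}f=\delta^l(a^{l-1})^\top .$$
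If $h^l=0$, we take $a^l$ to be the first basis vector and $\delta^l=0$.

The *online iteration* starts at the initial weights $W_1$ and draws a fresh example at each step:
$$W_{t+1}=W_t+\lambda_t\tilde\nabla f(W_t;x_t),\qquad \lambda_t=\eta\,y_t\,\mathbf 1\{y_tf(W_t;x_t)<L\}.\tag{2.1}$$

The *population iteration* uses the expected coarse gradient, as in [18], at finite precision $\tau\in(0,1]$:
$$W^l_{t+1}=\sqrt{1-\tau^2}\,W^l_t+\eta^l_t\,G^l(W_t)+\tau\,\Xi^l_t,\qquad G(W)=\mathbb E_{x,y}\big[y\mathbf 1\{yf<L\}\tilde\nabla f\big].\tag{2.2}$$
Here the $\Xi^l_t$ are independent standard Gaussian matrices. The factor $\sqrt{1-\tau^2}$ keeps the noise from inflating the weights.

## 3. Main Result and Outline of Proof

**Theorem 1.** Let $u_0\in(0,1)$, $T\ge1$ and $m\ge(2^bLT/u_0)^C$. Run (2.1) for $T$ steps with the ReLU STE and $0<\eta\le m^{1/20}$. Put $\varepsilon=T^2\varpi(u_0)+m^{-1/20}$.

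**(a)** Suppose that the data have margin $\gamma$, that $\eta\ge1$ and $u_0\ge e^{-\sqrt L}$, and that
$$\Delta\le c\gamma^2L^{-3/2},\qquad q\Delta\ge4\sqrt{\log(1/\Delta)}.\tag{3.1}$$
Then, with probability at least $1-\varepsilon$, at most $C(L+\log m)/\gamma^2$ steps have positive loss. Consequently
$$\frac1T\sum_{t=1}^T\mathbb E\operatorname{err}(W_t)\le\frac{C(L+\log m)}{\gamma^2T}+\varepsilon .$$
A step $\Delta$ satisfying (3.1) exists whenever
$$b\ \ge\ \tfrac32\log_2L+2\log_2(1/\gamma)+\tfrac12\log_2\log(L/\gamma)+C .$$

**(b)** If $L\ge C\Delta^{-2/3}\log m$, then $\mathbb E\operatorname{err}(W_t)\ge\frac12-\varepsilon$ for every $t\le T$. This applies to every $\Delta\in[1/q,1]$ whenever
$$b\ \le\ \tfrac32\log_2L-\tfrac32\log_2\log m-C .$$

The second theorem has no restriction linking the step sizes or the time to the width.

**Theorem 2.** Let $g$ be any surrogate from Section 2.3, and let $m\ge(2^bL)^C$. Run (2.2) with any step sizes $\eta^l_t\in[0,\eta]$. Then for every $T$,
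$$\mathbb E\operatorname{err}(W_T)\ \ge\ \frac12-\frac{\eta\sqrt{mT}}{\tau}\left[\varpi\big(\tfrac12\Delta^{4/3}\big)+\exp\Big(-\frac{c\,\Delta^{2/3}L}{\log m}\Big)\right]^{1/2}.$$
Here the constants depend only on $g_+/g_-$.

**Example.** Let $d=L$. Given $y$, let $x$ be uniform on the part of the sphere whose first coordinate is $y/2$. The choice $\chi(w)=w_1$ gives margin $1/4$, and $\varpi(1/2)\le2e^{-cL}$. A one-bit network of any depth can classify these data exactly. Take $b=\lceil\beta\log_2L\rceil$, $T=L^2$, $\eta=1$, and let $m$ be a sufficiently large power of $L$.

- If $\beta>3/2$ and $\Delta$ satisfies (3.1), the average error of (2.1) tends to $0$.
- If $\beta<3/2$, its error is at least $1/2-o(1)$ for every $\Delta\in[1/q,1]$. Moreover, when $\eta$ and $1/\tau$ are polynomial in $L$, iteration (2.2) needs $\exp(L^{\Omega(1)})$ steps to reach expected error $0.49$.

The proofs have four steps.

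**Step 1: Find the depth at which inputs are forgotten.** Let $u$ be one minus the correlation of two inputs. The kink of ReLU lowers $u$ by about $u^{3/2}$ per layer, and rounding raises it by about $\Delta^2$. These balance at $u\approx\Delta^{4/3}$. Section 4 proves a global contraction at rate $\Delta^{2/3}$.

**Step 2: Describe the discontinuous dynamics by a kernel.** A small update flips some quantizers, and later layers amplify the flips, so the network cannot be linearized in its weights. Section 5 instead couples the training run to an untrained network and computes the difference of their outputs.

**Step 3: Analyze the kernel on both sides of the threshold.** Section 6 shows that the kernel is close to a positive semidefinite kernel with a margin in the first regime. In the second regime it is nearly constant.

**Step 4: Bound the population coarse gradient.** Section 7 shows that late layers receive almost no information about the input. Early layers receive almost uncorrelated backward signals.

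## 4. Correlation Decomposition

Define the correlation map and the response factor of the ReLU STE by
$$\Gamma(\rho)=\frac{\mathbb E\,\sigma(Z)\sigma(Z')}{\nu},\qquad k(\rho)=\sqrt{\frac2\nu}\;\Delta\sum_{j=0}^{q-1}\varphi(j\Delta)\,\Phi(j\Delta\cot\theta).$$
Writing $\rho_0=\rho$ and $\rho_{l+1}=\Gamma(\rho_l)$, we define the kernel
$$\Theta(\rho)=\sum_{i=0}^{L-1}\rho_i\prod_{j=i}^{L-1}k(\rho_j).\tag{4.1}$$

The Hermite expansion of $\sigma$ gives $\Gamma(\rho)=\sum_p\Gamma_p\rho^p$ with $\Gamma_p\ge0$ and $\sum_p\Gamma_p=1$. Hence $F(u)=1-\Gamma(1-u)$ is increasing and concave on $[0,1]$. Also $0\le\Gamma(\rho)\le\Gamma(|\rho|)$.

We will use one elementary fact, which follows from polar coordinates. The variables $Z$ and $Z'$ lie on opposite sides of a given level with probability at most $\theta/\pi$, with equality at level zero.

**Lemma 1.** There are $\kappa=c\Delta^{2/3}$ and $u_c=c\Delta^{4/3}\le\frac12\Delta^{4/3}$ such that, for $0<u\le1$:

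1. $uF'(u)\le(1-\kappa)F(u)$.
2. $F(u)\ge\max\{u(1-C\sqrt u-C\Delta),\ u/2,\ c\Delta^2\sqrt u\}$.
3. $F(u)\ge u+c\min\{u,\Delta^2\}$ if $u\le u_c$.
4. $k(1-u)\le1-c\sqrt u$. Moreover $0\le k\le1$ on $(-1,1)$.

*Proof.* Put $s=\sqrt u$. Write $Z=\mu+s\xi$ and $Z'=\mu+s\xi'$, with independent $\mu\sim N(0,1-u)$ and $\xi,\xi'\sim N(0,1)$. For fixed $\mu$, approximate $\xi\mapsto\sigma(\mu+s\xi)$ by an affine function in mean square. Let $R(\mu)$ be the least squared error. The optimal slope is
$$S(\mu)=\Delta\sum_{j=0}^{q-1}\varphi\big((j\Delta-\mu)/s\big)\le s+\Delta .$$
We have $\nu F(u)=\mathbb E\operatorname{Var}(\sigma(Z)\mid\mu)$. The part of the $p$-th normalized Hermite polynomial of $Z$ that is linear in $\xi$ has squared norm $pu(1-u)^{p-1}$. Therefore
$$\nu F(u)=\mathbb ES^2+\mathbb ER,\qquad \nu uF'(u)=\mathbb ES^2.\tag{4.2}$$

We first bound $R$ using the steps of $\sigma$. Let $w=\min\{1,\Delta/s\}$. The interval $[-2,2]$ contains at least $1/w$ disjoint intervals of length $w$ on which $\sigma(\mu+s\xi)$ is constant. Each contributes at least $\varphi(2)S^2w^3/12$ to $R$. Thus
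$$R(\mu)\ge c\,S(\mu)^2\min\{1,\Delta^2/u\}.\tag{4.3}$$

Next we use the kink. If $|\mu|\le s$, then $\sigma(\mu+s\xi)$ is zero for $\xi\le-1$ and at least $s$ for $\xi\ge2$. An affine function that is much smaller than $s$ on $[-2,-1]$ is also much smaller than $s$ on $[2,3]$. Hence $R(\mu)\ge cs^2$ for these $\mu$, and $\mathbb ER\ge cs^3$.

For $s\ge\Delta$ we have $S\le2s$, so the two bounds give
$$\mathbb ER\ge c\max\{s,\Delta^2/s^2\}\,\mathbb ES^2\ge c\Delta^{2/3}\,\mathbb ES^2 .$$
For $s<\Delta$ the final bound follows from (4.3) alone. With (4.2), this proves item 1.

For item 2, let $S_0(\mu)=s\,\mathbb P(0<Z<A\mid\mu)$ and $w_0(z)=\varphi(z)\,\mathbb P(0<Z'<A\mid Z=z)$. Then
$$\mathbb ESS_0=u\Delta\sum_{j<q}w_0(j\Delta),\qquad \mathbb ES_0^2=u\int_0^Aw_0 .$$
The function $w_0$ has total variation at most $C$. From $S^2\ge2SS_0-S_0^2$ we obtain
$$\nu F'(u)\ge\mathbb P\big(Z,Z'\in(0,A)\big)-C\Delta\ge\mathbb P(0<Z<A)-Cs-C\Delta .$$
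Let $\psi(z)=\min\{\max\{z,0\},A\}$. Then $\psi\le\sigma\le\psi+\Delta$ and $\mathbb E\psi^2\le\mathbb EZ\psi=\mathbb P(0<Z<A)$. So $\nu\le\mathbb P(0<Z<A)+C\Delta$, and $F'(u)\ge1-Cs-C\Delta$. By (4.2) and (4.3),
$$F(u)\ge u\,(1-Cs-C\Delta)_+\big(1+c\min\{1,\Delta^2/u\}\big).\tag{4.4}$$
This gives the first bound in item 2. The second follows from concavity and $\Gamma(0)=(\mathbb E\sigma)^2/\nu\le1/2$. The third follows from $2\nu F(u)=\mathbb E(\sigma(Z)-\sigma(Z'))^2\ge\Delta^2\theta/\pi$.

For item 3, suppose $u\le c_1\Delta^{4/3}$ with $c_1\le1$. Then $\min\{1,\Delta^2/u\}\ge\Delta^{2/3}$, while $s+\Delta\le(\sqrt{c_1}+\Delta^{1/3})\Delta^{2/3}$. So (4.4) proves the claim if $c_1$ is small and $\Delta$ is below a small constant $\Delta_0$. For $\Delta\ge\Delta_0$, use $F(u)\ge c\Delta^2\sqrt u$ and decrease $c_1$.

For item 4, the Cauchy–Schwarz inequality gives $\Delta\sum_j\varphi(j\Delta)=\mathbb EZ\sigma(Z)\le\sqrt{\nu/2}$. Hence
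$$1-k(\rho)\ge\sqrt{2/\nu}\;\Delta\sum_{j<q}\varphi(j\Delta)\Phi(-j\Delta\cot\theta)\ge0 .$$
At least $\sin\theta/\Delta$ indices satisfy $j\Delta<\sin\theta$, and each of their terms is at least $\varphi(1)\Phi(-1)$. Finally $\sin\theta\ge\sqrt u$ when $\rho=1-u$. ∎

By item 1, $F$ is a contraction of $(0,1]$ with factor $1-\kappa$ in the metric $|\log u-\log u'|$. By item 3, its fixed point $u_*$ is at least $u_c$. If $|\rho|\le1-u_0$ and $\underline u=\min\{u_0,u_c\}$, then for all $l\ge1$,
$$0\le\rho_l\le1-\underline u,\qquad\Big|\log\frac{1-\rho_l}{u_*}\Big|\le(1-\kappa)^{l-1}\log\frac1{\underline u}.\tag{4.5}$$

## 5. Learning Dynamics

In this section the examples $(x_t,y_t)_{t\le T}$ are fixed, with $|\langle x_s,x_t\rangle|\le1-u_0$ for $s\ne t$. The STE, $m$ and $\eta$ are as in Theorem 1. No relation between $b$ and $L$ is assumed.

The symbol $\Lambda$ denotes a factor of at most $(2^bLTu_0^{-1}\log m)^C$, which may change between occurrences. We choose the exponent in Theorem 1 last, so that each of the finitely many factors $\Lambda$ below is at most $m^{0.01}$.

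**Proposition 1.** The run (2.1) can be coupled with an untrained random network $\bar f$ so that, with probability at least $1-1/m$, for all $t\le T$,
$$\Big|f(W_t;x_t)-\bar f(x_t)-\sum_{s<t}\lambda_s\Theta(\langle x_s,x_t\rangle)\Big|\le m^{-1/10}.$$
On the same event, the inner products of the last-layer features of $\bar f$ are within $m^{-0.3}$ of the values $\rho^L_{st}$ defined below.

The ideal Gram matrices of the forward and backward vectors are
$$\rho^0_{st}=\langle x_s,x_t\rangle,\quad\rho^l_{st}=\Gamma(\rho^{l-1}_{st}),\qquad B^{L+1}_{st}=1,\quad B^l_{st}=k_0(\rho^{l-1}_{st})B^{l+1}_{st},$$
where $k_0(\rho)=2\mathbb P(Z>0,Z'>0)=\frac12+\frac1\pi\arcsin\rho$. By (4.5), $|\rho^l_{st}|\le1-\underline u$ for $s\ne t$. The functions $k$ and $k_0$ are $\Lambda$-Lipschitz on $|\rho|\le1-\underline u/2$.

**Lemma 2.** For $1\le l\le L$, the smallest eigenvalues of $\rho^l$ and $B^l$ are at least $1/\Lambda$.

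*Proof.* Let $K=\sum_pK_p\rho^p$ be $\Gamma$ or $k_0$. Its coefficients are nonnegative and sum to one. All entrywise powers of $\rho^{l-1}$ are positive semidefinite. Those of order $p\ge p_0=\lceil\log(2T)/\underline u\rceil$ are at least $I/2$, by diagonal dominance. Furthermore
$$c\Delta^2\sqrt u\le1-K(1-u)\le p_0u+\sum_{p\ge p_0}K_p .$$
Optimizing over $u$ shows that the last sum is at least $c\Delta^4/p_0$. Thus $K(\rho^{l-1})\succeq I/\Lambda$. An entrywise product with a positive semidefinite matrix of unit diagonal preserves this bound. ∎

A subscript $t$ marks the vectors of step $t$. In layer $l$, apply Gram–Schmidt to $a^{l-1}_1,a^{l-1}_2,\dots$ to get $e_1,e_2,\dots$. Apply it to $\delta^l_1,\delta^l_2,\dots$ to get $o_1,o_2,\dots$. A vector that adds no new direction produces the zero vector. Let $\alpha^l_t,\beta^l_t\in\mathbb R^T$ be the coordinates of $a^{l-1}_t$ and $\delta^l_t$ in these systems.

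**Lemma 3.** On an enlarged probability space there are standard Gaussian matrices $U^l,V^l$ with $T$ columns, mutually independent and independent of $v$, with the following property. Omitting the layer index, and writing $W$ for the initial matrix of the layer and $a_t$ for its input,
$$Wa_t=U\alpha_t+\sum_{j<t}\big(V^\top a_t-N^\top\alpha_t\big)_j\,o_j,\qquad W^\top\delta_t=V\beta_t+\sum_{i\le t}\big(U^\top\delta_t-N\beta_t\big)_i\,e_i .\tag{5.1}$$
Here $N_{ij}=\langle U_i,o_j\rangle$ for $j<i$, and $N_{ij}=\langle V_j,e_i\rangle$ for $i\le j$. Each column $U_t$ or $V_t$ is independent of everything computed before the multiplication in which it first appears.

*Proof.* The run accesses $W$ only through $We_1,W^\top o_1,We_2,\dots$, in this order. Given the past of all layers, the restriction of $W$ to the orthogonal complements of the revealed directions is standard Gaussian.

Define $U_i$ as the component of $We_i$ orthogonal to $o_1,\dots,o_{i-1}$, plus a fresh standard Gaussian vector in their span. Define $V_j$ in the same way from $W^\top o_j$ and $e_1,\dots,e_j$. If the new direction is zero, use an entirely fresh vector. Each new column is then standard Gaussian and independent of the past.

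For $j<i$, the difference $W^\top o_j-V_j$ is orthogonal to $e_i$, so $o_j^\top We_i=\langle V_j,e_i\rangle$. Hence, for $e_i\ne0$,
$$We_i=U_i+\sum_{j<i}\big(\langle V_j,e_i\rangle-N_{ij}\big)o_j .$$
The terms with $j\ge i$ vanish by the definition of $N$. Summing against $\alpha_t$ gives the first identity. The second is symmetric. ∎

Formulas (5.1) express the run as a function of $v$ and the matrices $U^l,V^l$. Apply the same formulas to the same Gaussians with $\eta=0$. The result has the law of forward and backward passes through an untrained network. This is our coupling, and bars denote the quantities of this second run.

Let $V^{L+1}$ have first column $v$ and independent Gaussian remaining columns. Put $\beta^{L+1}_t=(1,0,\dots,0)$. When discussing the neurons of layer $l$, we now abbreviate
$$U=U^l,\quad V=V^{l+1},\quad\alpha_t=\alpha^l_t,\quad\beta_t=\beta^{l+1}_t,\qquad\hat z_t=U\alpha_t,\quad\hat p_t=V\beta_t,$$
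and all of $z_t,h_t,a_t,p_t,\delta_t$ belong to layer $l$.

The $m$ rows $(\mathsf u,\mathsf v)$ of $(U,V)$ are independent standard Gaussian vectors in $\mathbb R^{2T}$. Write $\mathbb E_m$ for the average over rows. Write $\mathbb E$ and $\mathbb P$ for a fresh row, with all coefficients held fixed.

Let $\mathcal S$ consist of the Boolean combinations of at most four sets of the form
$$\Big\{\langle\alpha,\mathsf u\rangle+\sum_{s\le T}\mathbf 1\{\langle\alpha'_s,\mathsf u\rangle>0\}\langle\beta'_s,\mathsf v\rangle>\omega\Big\},$$
with arbitrary parameters.

**Lemma 4.** With probability at least $1-1/m$, the following hold in every layer.

1. All row entries, all $\langle V^1_j,x_t\rangle$, and all $N_{ij},\bar N_{ij}$ are at most $C\sqrt{\log m}$ in absolute value.
2. $|N_{ij}-\bar N_{ij}|\le C\sqrt{\log m}\,(|o_j-\bar o_j|+|e_i-\bar e_i|)$.
3. If each of $w,w'$ is a row coordinate or the constant $1$, then for all $S\in\mathcal S$,
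$$\big|(\mathbb E_m-\mathbb E)[ww'\mathbf 1_S]\big|\le\Lambda\big(\sqrt{\mathbb P(S)/m}+1/m\big).\tag{5.2}$$

*Proof.* Each quantity in items 1 and 2 is the inner product of a standard Gaussian vector with an independent vector. Gaussian tails and a union bound apply.

For item 3 we use the relative Vapnik–Chervonenkis inequality [8, Section 5]. Suppose a family cuts out at most $e^D$ subsets of any $2m$ points, where $D\ge1$. Then, with probability at least $1-e^{-D}$, all its members satisfy
$$|(\mathbb E_m-\mathbb E)\mathbf 1_S|\le C\big(\sqrt{\mathbb P(S)D/m}+D/m\big).$$
Once the patterns of its $T$ inner half-spaces are fixed, a generating set of $\mathcal S$ is a half-space in $T+T^2$ variables. So $D=CT^2\log m$ is admissible for the sets $S\cap\{\pm ww'>r\}$. Integrate over $0\le r\le C\log m$. Larger $r$ contribute nothing to $\mathbb E_m$, by item 1, and at most $1/m$ to $\mathbb E$. ∎

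We work on this event from now on. By (5.1), $z_t-\hat z_t$ lies in the span of the earlier backward vectors. We write
$$z^l_t=\hat z^l_t+\sum_{s<t}c^l_{ts}\delta^l_s,\qquad P_{a^l_t}p^l_t=\hat p^l_t+r^l_t,\qquad r^l_t\in\operatorname{span}\{a^l_s:s\le t\}.$$
We shall prove the following bounds for both runs, in the order in which the vectors are computed:
$$\begin{aligned}
&|c^l_{ts}|\le m^{0.1},&&\Big|\frac{|h^l_t|^2}{m\nu}-1\Big|,\ \ |\langle a^l_s,a^l_t\rangle-\rho^l_{st}|\le m^{-0.3},\\
&|r^l_t|\le m^{0.2},&&|\langle\delta^l_s,\delta^l_t\rangle-B^l_{st}|\le m^{-0.2}.
\end{aligned}\tag{5.3}$$

As long as (5.3) holds, Lemma 2 shows that both Gram matrices have inverses of norm at most $\Lambda$. In particular the $c^l_{ts}$ are unique. Since $|a_s|_\infty\le\Lambda m^{-1/2}$, we obtain successively
$$|r_s|_\infty\le\Lambda m^{-0.3},\qquad|\delta_s|_\infty\le\Lambda m^{-1/2},\qquad|z_t-\hat z_t|_\infty\le\Lambda m^{-0.4}.\tag{5.4}$$
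By (5.2), a quantization threshold separates $z_t$ from $\hat z_t$ in a fraction at most $\Lambda m^{-0.4}$ of the rows.

Let $\alpha^*_t$ be the Gram–Schmidt coordinates determined by the ideal matrix $\rho^{l-1}$. In the first layer $\alpha_t=\alpha^*_t$. In the other layers, $|\alpha_t-\alpha^*_t|\le\Lambda m^{-0.3}$, because Cholesky factorization is $\Lambda$-Lipschitz near the matrices of Lemma 2. Put
$$z^*_t=U\alpha^*_t,\qquad a^*_t=\sigma(z^*_t)/\sqrt{m\nu}.$$
These vectors are the same in both runs. By (5.2), $|V^\top a^*_t|\le\Lambda$.

The next lemma takes the place of the chain rule.

**Lemma 5.** If (5.3) holds up to the computation of $a^l_t$, then
$$V^\top a_t=V^\top a^*_t+\sum_{s<t}c^l_{ts}\,k(\rho^{l-1}_{st})\,\beta_s+O(\Lambda m^{-0.15}).$$

*Proof.* Define a function of one row by
$$\tilde z=\hat z_t+J,\qquad J=\sqrt{2/m}\sum_{s<t}c^l_{ts}\mathbf 1\{\hat z_s>0\}\,\hat p_s .$$

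We first compute with a fresh row. Fix a level $\omega$ and let $\hat\rho_s=\langle\alpha_s,\alpha_t\rangle$. Obtain $J^\circ$ from $J$ by replacing each $\hat z_s$ with $\hat z_s-\hat\rho_s(\hat z_t-\omega)$. Then $(J^\circ,\mathsf v)$ is independent of $\hat z_t$.

Both $|J|$ and $|J^\circ|$ are at most $\epsilon=\Lambda m^{-0.4}|\mathsf v|$. The events $\{\hat z_t+J>\omega\}$ and $\{\hat z_t+J^\circ>\omega\}$ can differ only if $|\hat z_t-\omega|\le\epsilon$ and $|\hat z_s|\le\epsilon$ for some $s<t$. Each pair $(\hat z_s,\hat z_t)$ has density at most $\Lambda$. Given $\mathsf v$, the events therefore differ with probability at most $\Lambda\epsilon^2$.

Now integrate over $\hat z_t$ and expand $\Phi$ to first order. Since $\mathbb EJ^\circ=0$,
$$\mathbb P(\tilde z>\omega)=1-\Phi(\omega)+O(\Lambda m^{-0.8}),\tag{5.5}$$
$$\mathbb E\big[\mathsf v\,\mathbf 1\{\tilde z>\omega\}\big]=\varphi(\omega)\sqrt{\frac2m}\sum_{s<t}c^l_{ts}\,\Phi\Big(\frac{\hat\rho_s\omega}{\sqrt{1-\hat\rho_s^2}}\Big)\beta_s+O(\Lambda m^{-0.8}).\tag{5.6}$$

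We return to the actual rows. Both $z_t$ and $\tilde z$ are within $\Lambda m^{-0.4}$ of $\hat z_t$. In a row where every $|\hat z_s|$ with $s<t$ exceeds the bound in (5.4), the signs of $z_s$ and $\hat z_s$ agree. In such a row, (5.3) and (5.4) give $|z_t-\tilde z|\le\Lambda m^{-0.7}$.

Thus $\omega$ can separate $z_t$ from $\tilde z$ in only two cases:

- $|\tilde z-\omega|\le\Lambda m^{-0.7}$;
- $|\hat z_t-\omega|$ and some $|\hat z_s|$ are both at most $\Lambda m^{-0.4}$.

By (5.5), the density bound and (5.2), these rows form a fraction at most $\Lambda m^{-0.7}$.

The sets $\{\tilde z>\omega\}$ and $\{z^*_t>\omega\}$ have a symmetric difference of probability at most $\Lambda m^{-0.3}$. Apply (5.2) to their two differences, and use $\mathbb E[\mathsf v\mathbf 1\{z^*_t>\omega\}]=0$. This gives
$$\mathbb E_m\big[\mathsf v\,(\mathbf 1\{z_t>\omega\}-\mathbf 1\{z^*_t>\omega\})\big]=\mathbb E\big[\mathsf v\,\mathbf 1\{\tilde z>\omega\}\big]+O(\Lambda m^{-0.65}).$$
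Insert (5.6), sum over $\omega=j\Delta$, and multiply by $\Delta\sqrt{m/\nu}$. Replacing $\sqrt{m\nu}$ by $|h_t|$ in the normalization of $h_t$, and $\hat\rho_s$ by $\rho^{l-1}_{st}$, costs $O(\Lambda m^{-0.2})$. ∎

*Proof of Proposition 1.* We first close the induction for (5.3). The error terms in each recursion below depend only on the bounds (5.3) for vectors already computed. So the factors $\Lambda$ do not grow during the induction.

*Forward coefficients.* Let $\zeta^{l+1}_{ts}$, $s<t$, be the coefficients, in the basis $(\delta^{l+1}_s)_{s<t}$, of
$$\sum_{j<t}\big(V^\top a^*_t-(N^{l+1})^\top\alpha^{l+1}_t\big)_j\,o^{l+1}_j .$$
For $l=0$ we use $a^*_t=x_t$ and $V=V^1$. Then $|\zeta^{l+1}_{ts}|\le\Lambda$. By (2.1), (5.1) and Lemma 5,
$$c^1_{ts}=\lambda_s\rho^0_{st}+\zeta^1_{ts},\qquad c^{l+1}_{ts}=k(\rho^{l-1}_{st})\,c^l_{ts}+\lambda_s\rho^l_{st}+\zeta^{l+1}_{ts}+O(\Lambda m^{-0.15}).\tag{5.7}$$
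Since $0\le k\le1$, this gives $|c^l_{ts}|\le L\eta+\Lambda\le m^{0.1}$.

*Forward inner products.* By (5.2) and (5.4),
$$\frac{\langle h^l_s,h^l_t\rangle}{m\nu}=\Gamma\big(\langle a^{l-1}_s,a^{l-1}_t\rangle\big)+O(\Lambda m^{-0.4}).$$
For $s=t$ this is the bound on norms. For $s\ne t$, measure the error by comparing $\log(1-\langle a^l_s,a^l_t\rangle)$ with $\log(1-\rho^l_{st})$. By Lemma 1(1) and (4.5), each layer increases this error by at most $\Lambda m^{-0.4}$. The total is below $m^{-0.3}$.

*Backward corrections.* Lemma 5 gives $|\langle\hat p_t,a_t\rangle|\le\Lambda m^{0.1}$ in every layer. So $|r^L_t|\le\Lambda m^{0.1}$, and by (2.1) and (5.1),
$$|r^{l-1}_t|\le|U^\top\delta^l_t|+\Lambda m^{0.1}.$$
Let $D$ be the diagonal matrix with entries $\mathbf 1\{z_t>0\}$. Then $\delta_t=\sqrt{2\nu}\,D(\hat p_t+r_t)/|h_t|$. By symmetry and independence,
$$\mathbb E[\mathsf u\mathsf u^\top\mathbf 1\{\hat z_t>0\}]=I/2,\qquad\mathbb E[\mathsf u\mathsf v^\top\mathbf 1\{\hat z_t>0\}]=0 .$$
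Hence (5.2) and (5.4) give $\|DU\|^2\le\frac m2(1+\Lambda m^{-0.4})$ and $|U^\top D\hat p_t|\le\Lambda m^{0.6}$. Therefore
$$|r^{l-1}_t|\le(1+\Lambda m^{-0.3})|r^l_t|+\Lambda m^{0.1},$$
and $|r^l_t|\le m^{0.2}$ follows.

*Backward inner products.* The same estimates give
$$\langle\delta^l_s,\delta^l_t\rangle=k_0(\rho^{l-1}_{st})\langle\beta_s,\beta_t\rangle+O(\Lambda m^{-0.3}).$$
Here $\langle\beta_s,\beta_t\rangle$ equals $\langle\delta^{l+1}_s,\delta^{l+1}_t\rangle$ for $l<L$, and equals $1$ for $l=L$. Since $k_0\le1$, the errors add up to less than $m^{-0.2}$. This proves (5.3) for both runs.

*Comparison of the runs.* Both $z_t$ and $\bar z_t$ are entrywise within $\Lambda m^{-0.3}$ of $z^*_t$. So their activations and signs agree outside a fraction $\Lambda m^{-0.3}$ of the rows. Also $|\beta_t-\bar\beta_t|\le\Lambda m^{-0.2}$, by (5.3). It follows that
$$|a_t-\bar a_t|+|\delta_t-\bar\delta_t|\le\Lambda m^{-0.15}.$$
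The Gram–Schmidt vectors of the two runs are as close, by Lemma 2; those of the inputs $x_t$ are identical. Lemma 4(2) then gives $|\zeta^l_{ts}-\bar\zeta^l_{ts}|\le\Lambda m^{-0.15}$.

Subtract the two copies of (5.7), in which $\bar\lambda_s=0$, and iterate over $l$. Finally, take the first coordinate in Lemma 5 for $l=L$:
$$f(W_t;x_t)-\bar f(x_t)=\sum_{s<t}(c^L_{ts}-\bar c^L_{ts})\,k(\rho^{L-1}_{st})+O(\Lambda m^{-0.15})=\sum_{s<t}\lambda_s\Theta(\rho^0_{st})+O(\Lambda m^{-0.15}).$$
This completes the proof. ∎

## 6. Kernel Properties

The factor $k$ pairs the quantizer with a different function in the backward pass, so $\Theta$ need not be positive semidefinite. We compare it with a kernel that is.

**Lemma 6.** Assume (3.1) and $u_0\ge e^{-\sqrt L}$. There are a power series $\tilde\Theta$ and an absolute constant $c_0>0$ such that:

1. $\tilde\Theta(1)\le2L$.
2. $|\Theta(\rho)-\tilde\Theta(\rho)|\le C\Delta L^{3/2}$ for $|\rho|\le1-u_0$.
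3. $\tilde\Theta-c_0\Gamma$ has nonnegative coefficients.

*Proof.* Write $z_+=\max\{z,0\}$. Under (3.1) we have $\sigma=z_++r+r'$, with $|r|\le\Delta$ and $\|r'\|_{L^2}\le\Delta^4$ for the Gaussian measure. In particular $\nu=\frac12+O(\Delta)$. Put
$$\tilde k(\rho)=k(0)+\sqrt{2/\nu}\;\frac{\arcsin\rho}{2\pi},$$
and define $\tilde\Theta$ by (4.1) with $\tilde k$ in place of $k$. The series $\tilde k$ has nonnegative coefficients, and $\tilde k(1)=1+O(\Delta)$. This proves item 1.

*Item 2.* Let $w(z)=\varphi(z)(\Phi(z\cot\theta)-\frac12)$. Then $w(0)=0$ and $\int_0^\infty w=\arcsin\rho/(2\pi)$. Also $\int_0^\infty|w'|\le C$ and $\int_0^\infty|w''|\le C/\sin\theta$. The difference $k-\tilde k$ is $\sqrt{2/\nu}$ times the error of the trapezoidal rule for $w$, apart from a tail of size $O(\Delta^8)$. Hence
$$|k(\rho)-\tilde k(\rho)|\le C\min\{\Delta,\ \Delta^2/\sin\theta\}.$$
By Lemma 1(3) and monotonicity, $1-\rho_l\ge\Delta^2$ after $l_0\le C\log(2/u_0)\le C\sqrt L$ layers. Since $L\Delta^2\le\Delta^{4/3}$, the same lemma gives $1-\rho_{l_0+i}\ge c(i+1)\Delta^2$ for $0\le i\le L$. Therefore
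$$\sum_{j<L}|k(\rho_j)-\tilde k(\rho_j)|\le C\Delta l_0+C\Delta\sum_{i\le L}(i+1)^{-1/2}\le C\Delta\sqrt L .$$
Each of the $L$ terms of (4.1) changes by at most twice this amount.

*Item 3.* We need an upper bound on $F$. For $\rho=1-u\ge0$, let $\psi_\rho(z)=\mathbb E[Z'_+\mid Z=z]$. Jensen's inequality gives $\psi_\rho(z)\ge\rho z_+$. As $\psi_\rho(Z)$ and $Z_+$ have the same mean, $\mathbb E|Z_+-\psi_\rho(Z)|\le2u\,\mathbb EZ_+\le u$.

Expand $\nu F(u)=\frac12\mathbb E(\sigma(Z)-\sigma(Z'))^2$ using $\sigma=z_++r+r'$. The cross term between $z_+$ and $r$ is $2\mathbb E[r(Z)(Z_+-\psi_\rho(Z))]=O(\Delta u)$. The other terms involving $r$ or $r'$ are $O(\Delta^2)$. The arc-cosine formula [11] states that $2\mathbb EZ_+Z'_+=\rho+(\sin\theta-\theta\cos\theta)/\pi$. Thus
$$F(u)\le u-cu^{3/2}+C(\Delta u+\Delta^2).\tag{6.1}$$

Let $r_0=0$ and $r_{j+1}=\Gamma(r_j)$, and write $r_j=\cos\theta_j$. This sequence increases. Put $n_j=(1-r_j)^{-1/2}$. Lemma 1(2) gives $n_{j+1}\le(1+C\Delta)n_j+C$. Since $\Delta\le L^{-3/2}$, (6.1) gives $n_{j+1}\ge n_j+c$ whenever $n_j\le cL$. Consequently
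$$\frac c{j+1}\le\theta_j\le\frac C{j+1}\qquad(0\le j\le L).\tag{6.2}$$

The terms of $\tilde\Theta$ with $i\ge1$ sum to $H(\Gamma(\rho))$, where
$$H(r)=\sum_{i=0}^{L-2}\Gamma^{\circ i}(r)\prod_{j=i}^{L-2}\tilde k\big(\Gamma^{\circ j}(r)\big)$$
has nonnegative coefficients. Moving its argument from $r_0$ to $r_1$ shifts the trajectory by one layer. Hence
$$H(r_1)-H(0)\ge\sum_{i=0}^{L-2}r_i\,\big(\tilde k(r_{L-1})-\tilde k(r_i)\big)\prod_{j=i+1}^{L-2}\tilde k(r_j).$$
All terms are nonnegative. Fix a small absolute constant $\epsilon$ and consider $\epsilon L\le i\le2\epsilon L$. For these $i$, (6.2) gives $r_i\ge1/2$ and $\theta_i-\theta_{L-1}\ge1/L$. The product is at least $(1-C/(\epsilon L))^L\ge c$. Therefore $H(r_1)-H(0)\ge c_0$ for an absolute $c_0>0$.

It follows that $H(r_1)\ge c_0$ and, by convexity, $H'(r_1)\ge c_0$. Expand $H$ about $r_1=\Gamma(0)$. Since $\Gamma-r_1$ has nonnegative coefficients, so does $H\circ\Gamma-c_0\Gamma$. The term of $\tilde\Theta$ with $i=0$ also has nonnegative coefficients. ∎

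**Lemma 7.** Under the assumptions of Theorem 1(b), every $\rho$ with $|\rho|\le1-u_0$ satisfies
$$|\rho_L-(1-u_*)|\le1/m,\qquad|\Theta(\rho)-\Theta(0)|\le1/m .$$

*Proof.* Take the constant in $L\ge C\Delta^{-2/3}\log m$ large. For $j\ge L/2$, (4.5) gives $|\rho_j-(1-u_*)|\le m^{-3}$. Lemma 1(4) then gives $k(\rho_j)\le1-c\Delta^{2/3}$. So each term of (4.1) with $i<L/2$ is at most $m^{-3}$ in absolute value. Each remaining term differs from its value at $\rho=0$ by at most $\Lambda m^{-3}$. ∎

## 7. Landscape Properties

We now consider a general surrogate $g$, with standard Gaussian $W$ and $v$. Constants may depend on $g_+/g_-$. In this section $\Lambda$ denotes a factor of at most $(2^bL\log m)^C$. We assume $m\ge(2^bL)^C$, so that again $\Lambda\le m^{0.01}$.

**Proposition 2.**
$$\mathbb E|G(W)|^2\le m\Big[\varpi\big(\tfrac12\Delta^{4/3}\big)+\exp\big(-c\Delta^{2/3}L/\log m\big)\Big].$$

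We begin with the size of the backward vectors. Every active neuron outputs at least $\Delta$, so
$$|g'(z^l)|\le C|h^l|/\Delta .\tag{7.1}$$
Given the first $l<L$ layers, $W^{l+1}P_{a^l}$ is independent of $\delta^{l+1}$. Hence $P_{a^l}p^l$ has conditional second moment $\mathbb E|\delta^{l+1}|^2\,P_{a^l}$. For $l=L$ this moment is $P_{a^L}$.

Concentration, (7.1) and the normalization of $g$ give $\mathbb E[|g'(z^l)|^2/|h^l|^2]\le1+1/L$, where $0/0$ is read as $0$. Therefore
$$\mathbb E|\delta^l|^2\le3\quad\text{for all }l.\tag{7.2}$$
By rotation invariance, (7.2) also holds conditionally on the layers below $l$.

Primes will refer to a second input $x'$. By rotation invariance, $u^l=1-\langle a^l,a'^l\rangle$ is a Markov chain, which takes values in $[0,1]$ for $l\ge1$. Bernstein's inequality gives
$$\mathbb P\big(|u^{l+1}-F(u^l)|>\epsilon\mid u^l\big)\le Ce^{-cm\epsilon^2}\qquad(0<\epsilon\le1).\tag{7.3}$$
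Let $\mathcal I=[u_c/2,1]$. By Lemma 1(3), a step from $\mathcal I$ leaves $\mathcal I$ with probability at most $e^{-\sqrt m}$. Call a pair of inputs *separated* if $|\langle x,x'\rangle|\le1-u_c$. For such a pair, $u^1\notin\mathcal I$ also has probability at most $e^{-\sqrt m}$.

**Lemma 8.** For any two separated pairs and $L/3\le l\le L$, the laws of $u^l$ have total variation distance at most $C\exp(-c\Delta^{2/3}L/\log m)$.

*Proof.* Let $n=\lceil C\kappa^{-1}\log m\rceil$. We show that two chains started in $\mathcal I$ can be coupled to meet within $2n+1$ steps with probability at least $1/2$. Repeating the attempt, and allowing for the exit probability, then proves the lemma.

For $2n$ steps, generate the pre-activations of both chains as $(z,\ \rho z+\sqrt{1-\rho^2}\,\xi)$ from the same Gaussian vectors $z,\xi$. Each chain uses its own $\rho$. The next state is a function of the three averages $|h|^2/m$, $|h'|^2/m$ and $\langle h,h'\rangle/m$.

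With probability at least $0.9$, all these averages are within $\Lambda m^{-1/2}$ of their conditional means throughout. By Lemma 1(1), both chains are then within $\Lambda m^{-1/2}$ of $u_*$ from step $n$ onward.

In each of the next $n$ steps, a given neuron has different activations in the two chains with probability at most $\Lambda m^{-1/2}$. By Cauchy–Schwarz, the difference between corresponding averages has variance at most $\Lambda m^{-5/4}$. By Chebyshev's inequality, the centered averages of the two chains differ by at most $m^{-0.6}$ in all these steps, except with probability $\Lambda m^{-0.05}$.

Taylor expansion writes $\log u^{l+1}-\log F(u^l)$ as a linear form in the centered averages, plus $O(\Lambda/m)$. Its coefficients are bounded by $\Lambda$ and are $\Lambda$-Lipschitz in $u^l\in\mathcal I$. So the logarithmic distance $d_l$ between the chains satisfies
$$d_{l+1}\le(1-\kappa)d_l+\Lambda m^{-0.6}.$$
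After $2n$ steps, the states differ by at most $\Lambda m^{-0.6}$.

By Pinsker's inequality, the two Gaussian laws of the next $m$ pairs of pre-activations have total variation distance at most $\Lambda\sqrt m\,m^{-0.6}$. A maximal coupling in that step completes the attempt. ∎

**Lemma 9.** For a separated pair and $l\le L/2$,
$$\big|\mathbb E\langle\tilde\nabla_{W^l}f(x),\tilde\nabla_{W^l}f(x')\rangle\big|\le C\Delta^{-2}e^{-c\Delta^{2/3}L}.$$

*Proof.* For unit vectors $a,a'$, feed $a^l=a$ and $a'^l=a'$ into the layers above $l$, and put
$$M_l(a,a')=\mathbb E\big[(P_ap^l)(P_{a'}p'^l)^\top\big].$$
The second-moment bound above gives $\|M_l\|\le3$. This matrix commutes with every orthogonal map fixing $a$ and $a'$. So it preserves $E=\operatorname{span}(a,a')$ and is scalar on $E^\perp$. For all vectors $w,w'$, it follows that
$$|w^\top M_lw'|\le\frac{\|M_l\|}2\Big(|w|^2+|w'|^2-\min_\pm\operatorname{dist}(w\pm w',E)^2\Big).\tag{7.4}$$
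Let $\mu_l$ be the supremum of $\|M_l(a,a')\|$ over pairs with $1-\langle a,a'\rangle\in\mathcal I$.

Take such a pair in layer $l-1$, at angle $\theta$, and unit vectors $t\perp a$ and $t'\perp a'$. Put
$$\xi=W^lt,\quad\xi'=W^lt',\qquad w=\frac{g'(z^l)\odot\xi}{|h^l|},\quad w'=\frac{g'(z'^l)\odot\xi'}{|h'^l|}.$$
Then $t^\top M_{l-1}(a,a')\,t'=\mathbb E[w^\top M_l(a^l,a'^l)w']$.

Consider the neurons with $z>0\ge z'$. On them, $w'$ and $h'$ vanish. So both distances in (7.4) are at least
$$\frac1{|h^l|}\Big(\min_{r\in\mathbb R}\sum_{i:\ z_i>0\ge z'_i}\big(g'(z_i)\xi_i-r\sigma(z_i)\big)^2\Big)^{1/2}.$$

We bound the corresponding population minimum. For one neuron, $\xi$ is standard Gaussian and independent of $z$, because $t\perp a$. Given $z\in(0,\sin\theta)$, the event $z'\le0$ has probability at least $\Phi(-1)$. Since $\xi$ has bounded density, the integral of $(\xi-r')^2$ over any event of that probability is at least $c$, for every constant $r'$. Hence
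$$\min_r\mathbb E\big[(g'(z)\xi-r\sigma(z))^2\,\mathbf 1\{z>0\ge z'\}\big]\ge c\sin\theta\ge c\Delta^{2/3}.$$

The coefficient of $r^2$ in this quadratic is at least $c\Delta^3$. So the bound survives errors of size $c\Delta^8$ in its three coefficients. By Bernstein's inequality, outside an event of probability $e^{-\sqrt m}$, the following all hold:

- the empirical coefficients have this accuracy;
- $|h^l|^2\le2m\nu$ and $|w|^2,|w'|^2\le1+c\Delta^8$, with $c$ as small as we wish;
- the new state lies in $\mathcal I$.

On the exceptional event we use $\|M_l\|\le3$ and the bound $\mathbb E|w|^4+\mathbb E|w'|^4\le C\Delta^{-4}$, which follows from (7.1). With (7.4), we conclude that
$$\mu_{l-1}\le(1-c\Delta^{2/3})\mu_l+e^{-2L}.$$
Thus $\mu_l\le Ce^{-c\Delta^{2/3}L}$ for $l\le L/2$.

Finally, given the first $l$ layers, (7.1) bounds the conditional mean of $\langle\delta^l,\delta'^l\rangle$ by $C\Delta^{-2}\|M_l\|$ in absolute value. A separated pair has $u^l\in\mathcal I$ except with probability $Le^{-\sqrt m}$. The lemma follows. ∎

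*Proof of Proposition 2.* Write $G=\mathbb E_{x,y}[y\tilde\nabla f]-\mathbb E_{x,y}[y\mathbf 1\{yf\ge L\}\tilde\nabla f]$.

Given $W$ and $x$, the coarse gradient depends on $v$ only through $P_{a^L}v$. It is therefore independent of the standard Gaussian variable $f$. By (7.2), the second term has mean square at most $6Le^{-L^2/2}$.

For the first term, let $K_l(\langle x,x'\rangle)=\mathbb E_{W,v}\langle\tilde\nabla_{W^l}f(x),\tilde\nabla_{W^l}f(x')\rangle$, so that $|K_l|\le3$. Since $\mathbb Ey=0$, the mean square of this term is
$$\sum_{l=1}^L\mathbb E\big[yy'\big(K_l(\langle x,x'\rangle)-K_l(0)\big)\big].$$
Pairs that are not separated contribute at most $6L\,\varpi(\frac12\Delta^{4/3})$. For separated pairs and $l\le L/2$, use Lemma 9. For $l>L/2$, $K_l$ is the mean of a fixed function of $u^{l-1}$ bounded by $3$, so Lemma 8 applies. The total is at most $CL\Delta^{-2}$ times the bracket in the proposition, and $CL\Delta^{-2}\le m$. ∎

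## 8. Proof of Main Results

*Proof of Theorem 1.* Except with probability $T^2\varpi(u_0)$, the sample satisfies the separation condition of Section 5. For each such sample we use the coupling of Proposition 1.

**(a)** By Lemma 6(3), $\tilde\Theta(\langle x,x'\rangle)=\langle\Psi(x),\Psi(x')\rangle$ for a feature map $\Psi$ into a Hilbert space. One orthogonal component of $\Psi(x)$ can be taken to be the function $w\mapsto\sqrt{c_0/\nu}\,\sigma(\langle w,x\rangle)$.

Since $\|\sigma-z_+\|_{L^2}\le2\Delta\le\gamma/2$, the margin assumption gives a vector $\Psi_*$ of norm at most one with $y\langle\Psi_*,\Psi(x)\rangle\ge c_2\gamma$ almost surely. Here $c_2$ is an absolute constant. Choose the constant in (3.1) so small that the error in Lemma 6(2) is at most $c_2^2\gamma^2/2$.

Each $\bar f(x_t)$ is standard Gaussian, so all of them are at most $C\log m$ in absolute value, except with probability $1/m$. Let $S_n$ be the sum of $y_s\Psi(x_s)$ over the first $n$ steps with positive loss. If the next such step is $t$, then $y_tf(W_t;x_t)<L$. Proposition 1 and $\eta\ge1$ give
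$$y_t\langle S_n,\Psi(x_t)\rangle\le\tfrac12c_2^2\gamma^2n+C(L+\log m).$$
Also $|\Psi(x_t)|^2\le2L$. Summing the increments of $|S_n|^2$ yields
$$c_2^2\gamma^2n^2\le\langle\Psi_*,S_n\rangle^2\le|S_n|^2\le\tfrac12c_2^2\gamma^2n^2+Cn(L+\log m).$$
Hence $n\le C(L+\log m)/\gamma^2$.

Every misclassified example has positive loss, and $(x_t,y_t)$ is independent of $(W_t,v)$. This gives the bound on the average test error. The bound on $b$ follows by taking $\Delta=c\gamma^2L^{-3/2}$.

**(b)** Let $\Sigma=u_*I+(1-u_*)\mathbf 1\mathbf 1^\top$. Given the hidden weights of the untrained network, $(\bar f(x_t))_{t\le T}$ is centered Gaussian. Its covariance is the Gram matrix of the last-layer features.

By Proposition 1 and Lemma 7, this covariance is entrywise within $2m^{-0.3}$ of $\Sigma$, except with probability $1/m$. Since $\Sigma\succeq u_cI$, the law of $(\bar f(x_t))_t$ is within $\Lambda m^{-0.3}$ of $N(0,\Sigma)$ in total variation.

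The matrix $\Sigma$ does not depend on the sample. We can therefore extend the coupling by a vector $Y\sim N(0,\Sigma)$ that is independent of the sample. For each separated sample, $Y$ equals $(\bar f(x_t))_t$ except with probability $\Lambda m^{-0.3}$.

Define a predictor that never reads an input:
$$f^\circ_t=Y_t+\Theta(0)\sum_{s<t}\lambda^\circ_s,\qquad\lambda^\circ_t=\eta y_t\mathbf 1\{y_tf^\circ_t<L\}.$$
Given the sample and $Y_1,\dots,Y_{t-1}$, the variable $f^\circ_t$ is Gaussian with variance at least $u_*$. Except with probability $\Lambda m^{-0.1}$, no $f^\circ_t$ is within $2m^{-0.1}$ of $0$ or $\pm L$.

Outside all the exceptional events, Proposition 1, Lemma 7 and induction on $t$ give
$$|f(W_t;x_t)-f^\circ_t|\le2m^{-0.1},\qquad\lambda_t=\lambda^\circ_t .$$
So the two predictors have the same sign. But $f^\circ_t$ is independent of the balanced label $y_t$, and it errs with probability $1/2$. The exceptional probabilities sum to at most $\varepsilon$. The bound on $b$ follows from $\Delta\ge2^{-b}$. ∎

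*Proof of Theorem 2.* Let $\mathsf P$ be the law of $(v,W_1,\dots,W_T)$ under (2.2). Let $\mathsf Q$ be its law when all step sizes are zero. Under $\mathsf Q$, each $W_t$ is standard Gaussian and independent of $v$. Its expected error is $1/2$, by the symmetry $v\mapsto-v$.

The transitions of the two processes are Gaussian with covariance $\tau^2I$. The chain rule for relative entropy gives
$$\operatorname{KL}(\mathsf Q\,\|\,\mathsf P)\le\frac{T\eta^2}{2\tau^2}\,\mathbb E|G(W)|^2 .$$
Apply Proposition 2 and Pinsker's inequality. ∎

## 9. Summary

For wide quantized ReLU networks with Gaussian initialization, the coarse gradient method changes from learning to guessing at $b=\frac32\log_2L$, up to $O(\log\log L)$ bits at polynomial width. Asymptotically, multiplying the depth by four costs three more activation bits.

The lower bounds have a definite scope. Theorem 1(b) needs no noise, but it limits the step size and the time to a power of the width. Theorem 2 has no such limit, but it concerns population gradients with noise. Very large noiseless steps, other initializations and residual connections are not covered. The polynomial requirements on the width have not been optimized.
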